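\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\cube}{\{0,1\}^n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sat}{\mathsf{SAT}}
\newcommand{\risk}{\mathsf{R}}
\newcommand{\DL}{\mathsf{DL}}
\newcommand{\err}{\mathrm{err}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Robust Learnability of\\ Decision Lists against Evasion Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier with small error may still fail on most inputs once an adversary is allowed to flip a few bits at test time. Gourdeau, Kanade, Kwiatkowska and Worrell showed that, for decision lists, polynomially many examples suffice to prevent this: for fixed $k$, the class of $k$-decision lists is efficiently learnable against $O(\log n)$ bit flips under log-Lipschitz distributions. Their proof rests on a bound on the expansion of the satisfying assignments of a $k$-CNF formula. We derive both results from one inequality, which we prove by a short induction using the binomial theorem and Cauchy--Schwarz. The inequality holds for every adversarial budget and does not involve the dimension. It also lowers the degree of the sample complexity, previously $2^{O(k^2)}$ in both $1/\varepsilon$ and $n$, to $2$ in $1/\varepsilon$ and $O(k)$ in $n$.
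\end{abstract}

\section{Introduction}

In an \emph{evasion attack}, a model trained on clean data is evaluated on inputs that an adversary has perturbed. Under the \emph{exact-in-the-ball} notion of robustness, the attack succeeds if the hypothesis and the target disagree on the perturbed input. The robust risk is therefore the mass of a neighbourhood of the error region, and one would like to know when a small error region has a small neighbourhood.

The thesis of \citet{gourdeau2023} studies this question on the boolean hypercube. Its main theorem on learning from random examples, first published by \citet{gourdeau2022}, has a combinatorial part and a learning part \citep[Theorem~5.23 and Corollary~5.24]{gourdeau2023}. Both concern log-Lipschitz distributions and a fixed width $k$. First, if the satisfying assignments of a $k$-CNF formula have mass below a suitable polynomial in $\varepsilon$ and $1/n$, then the points within distance $\log n$ of them have mass at most $\varepsilon$. Second, $k$-decision lists are efficiently $\log(n)$-robustly learnable. This paper gives a simpler proof of both parts.

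\subsection{Main Contributions}

\paragraph{An expansion bound.}
We show that if a $k$-decision list accepts a set of mass $\mu$ under an $\alpha$-log-Lipschitz distribution, then the $\rho$-expansion of this set has mass at most
\[
\bigl(4k\alpha(1+\alpha)^k\bigr)^{\rho}\sqrt{2\mu}\enspace.
\]
The proof conditions on the variables in the first term of the list and applies the same statement to the remaining variables. The bound for $k$-CNF formulas is a special case.

\paragraph{Robust learning of decision lists.}
The error region of two $k$-decision lists is accepted by a $2k$-decision list. Robust learnability follows at once, with a polynomial of much lower degree than before (Table~\ref{tab:degrees}). For completeness we also prove the known lower bound, so that the robustness threshold of $\log n$ is established in full.

\subsection{Related Work}

\paragraph{Robust learning.}
\citet{diochnos2018} studied the exact-in-the-ball risk under the uniform distribution. \citet{gourdeau2021} proved $\log(n)$-robust learnability for monotone conjunctions, $1$- and $2$-decision lists, and monotone $k$-decision lists. Closest to our work is the proof for general $k$ of \citet{gourdeau2022} and \citet{gourdeau2023}, which is the only earlier one that we know of. It handles conjunctions with a supermartingale and the Azuma--Hoeffding inequality, and transfers that estimate to variable-disjoint clauses through a map into a smaller hypercube. It then inducts on $k$, with a case split on the size of a maximal family of disjoint clauses, and solves a system of four recurrences for the constants. Our proof needs none of these steps. We do retain three ideas from these authors: summing over the restrictions of a block of variables, pairing the nodes of the target with those of the hypothesis, and obtaining robustness by running a standard learner with higher accuracy.

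\paragraph{Techniques.}
Estimating an exponential moment of the distance to a set by induction on the dimension is the method of \citet{talagrand1995}. He used it to show that neighbourhoods of arbitrary sets are large, whereas we use it to show that neighbourhoods of certain sets are small. Branching on all the variables of the first surviving term is familiar from proofs of the switching lemma of \citet{hastad1986}. For $\rho=1$ and the uniform distribution, our question is close to that of bounding the average sensitivity of a $k$-CNF formula in terms of its density; see \citet{scheder2013} and the references therein. We do not invoke any of these results.

\section{Background}

In this section, we fix notation and recall the definitions, following \citet{gourdeau2023}. We write $d_H$ for the Hamming distance on $\cube$ and $B_\rho(x)$ for the closed ball of radius $\rho$ around $x$. The symbol $\log$ denotes the logarithm in base $2$. For $f:\cube\to\{0,1\}$, let
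\[
\sat_\rho(f)=\{x\in\cube \mid f(z)=1\text{ for some }z\in B_\rho(x)\}\enspace.
\]
Thus $\sat_0(f)$ is the set accepted by $f$, and $\sat_\rho(f)$ is its \emph{$\rho$-expansion}.

\subsection{Robust Learning}

Given a distribution $D$, a target $c$ and a hypothesis $h$, the standard error and the exact-in-the-ball robust risk are
\[
\err_D(h,c)=D\bigl(\sat_0(h\oplus c)\bigr)
\qquad\text{and}\qquad
\risk_\rho(h,c)=D\bigl(\sat_\rho(h\oplus c)\bigr)\enspace.
\]

\begin{definition}[Robust Learning]
An algorithm \emph{efficiently $\rho(n)$-robustly learns} a concept class under a family of distributions if the following holds for every target $c$ on $\cube$ in the class, every $D$ in the family and all $\varepsilon,\delta\in(0,1)$. From $\mathrm{poly}(n,1/\varepsilon,1/\delta)$ independent examples drawn from $D$ and labelled by $c$, it outputs a polynomially evaluatable $h$ that satisfies $\risk_{\rho(n)}(h,c)<\varepsilon$ with probability greater than $1-\delta$.
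\end{definition}

The function $\rho(n)$ is a \emph{robustness threshold} if such an algorithm exists for the budget $\rho(n)$, but for no budget that is $\omega(\rho(n))$.

\subsection{Decision Lists and Log-Lipschitz Distributions}

For $k\geq1$, a \emph{$k$-decision list} is a sequence $(K_1,v_1),\dots,(K_r,v_r)$ in which each \emph{term} $K_i$ is a conjunction of at most $k$ literals, each $v_i$ is a bit, and $K_r$ is the empty conjunction $\mathtt{true}$. On input $x$ it outputs the bit attached to the first term that $x$ satisfies. We write $k$-$\DL$ for the class of functions computed by such lists. This class is closed under fixing variables, since we may substitute the values into each term and delete the terms that become false. \citet{rivest1987} gave a greedy algorithm that, for fixed $k$, takes a sample labelled by a function in $k$-$\DL$ and returns a consistent $k$-decision list in polynomial time.

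\begin{definition}[Log-Lipschitz Distribution]
Let $\alpha\geq1$. A distribution $D$ on $\cube$ is \emph{$\alpha$-log-Lipschitz} if $D(x')\leq\alpha D(x)$ whenever $d_H(x,x')=1$.
\end{definition}

Such a distribution gives positive mass to every point. The uniform distribution satisfies the condition for every $\alpha\geq1$.

\section{The Expansion of Decision Lists}
\label{sec:expansion}

This section is devoted to the following theorem. Throughout the paper we set
\[
\Lambda_k=4k\alpha(1+\alpha)^k\enspace.
\]

\begin{theorem}
\label{thm:expansion}
Let $f\in k$-$\DL$ and let $D$ be an $\alpha$-log-Lipschitz distribution on $\cube$. Then, for every $\rho\geq0$,
\[
D\bigl(\sat_\rho(f)\bigr)\leq\Lambda_k^{\rho}\,\sqrt{2\,D\bigl(\sat_0(f)\bigr)}\enspace.
\]
\end{theorem}

\begin{corollary}[Theorem~5.23 in \citealp{gourdeau2023}]
\label{cor:cnf}
There are constants $C_1>0$ and $C_2,C_3,C_4\geq0$, depending only on $k$ and $\alpha$, such that for every $k$-CNF formula $\varphi$, every $\alpha$-log-Lipschitz $D$ on $\cube$ and every $\varepsilon>0$,
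\[
D\bigl(\sat_0(\varphi)\bigr)<C_1\varepsilon^{C_2}\min\{\varepsilon^{C_3},n^{-C_4}\}
\quad\Longrightarrow\quad
D\bigl(\sat_{\log n}(\varphi)\bigr)\leq\varepsilon\enspace.
\]
One can take $C_1=1/2$, $C_2=2$, $C_3=0$ and $C_4=2\log\Lambda_k$.
\end{corollary}

We first record the form in which log-Lipschitzness will be used.

\begin{lemma}
\label{lem:binomial}
Let $D$ be $\alpha$-log-Lipschitz on $\cube$. For all $a\in\{0,1\}^j$, $y\in\{0,1\}^{n-j}$ and $s>0$,
\[
\sum_{b\in\{0,1\}^j}s^{d_H(a,b)}D(b,y)\leq(1+\alpha s)^j\,D(a,y)\enspace.
\]
\end{lemma}

\begin{proof}
Flipping one bit at a time gives $D(b,y)\leq\alpha^{d_H(a,b)}D(a,y)$, and the binomial theorem gives $\sum_b(\alpha s)^{d_H(a,b)}=(1+\alpha s)^j$.
\end{proof}

The idea for Theorem~\ref{thm:expansion} is to replace the adversary's budget by a price. The adversary may flip any number of bits to reach an accepted point, but each flip multiplies its reward by a small factor $t$. Access to the variables of the first term then increases its expected reward by a factor of at most $(1+\alpha t)^k$. On the other hand, with probability at least $(1+\alpha)^{-k}$ the first term is satisfied, after which further flips are useless. For small $t$ the second effect pays for the first.

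\begin{proof}[Proof of Theorem~\ref{thm:expansion}]
Let $\eta=(1+\alpha)^{-k}$ and $t=1/\Lambda_k=\eta/(4k\alpha)$, and define the reward
\[
w_f(x)=\max_{z\in\cube}f(z)\,t^{d_H(x,z)}\enspace.
\]
Since $w_f\geq t^\rho$ on $\sat_\rho(f)$ and $w_f\geq0$ everywhere, it suffices to show that
\begin{equation}
\label{eq:claim}
\E_D[w_f]\leq\sqrt{2\,\E_D[f]}\enspace.
\end{equation}
We prove this for all $f$ and $D$ by induction on $n\geq0$.

\medskip
\emph{Base case:} If $f$ is constant, as it must be when $n=0$, then $w_f=f$. Hence $\E_D[w_f]=\sqrt{\E_D[f]}$, so \eqref{eq:claim} holds even without the factor $2$.

\medskip
\emph{Inductive step:} Let $f$ be non-constant, and delete any unsatisfiable terms from its list. The first term then involves $j$ variables with $1\leq j\leq k$, say the first $j$ variables, and it is satisfied by exactly one $a^*\in\{0,1\}^j$. For $a\in\{0,1\}^j$ and $y\in\{0,1\}^{n-j}$, put
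\[
p_a=\sum_{y'}D(a,y')\enspace,\qquad D_a(y)=D(a,y)/p_a\enspace,\qquad f_a(y)=f(a,y)\enspace.
\]
Summing Lemma~\ref{lem:binomial} over $y$, with $s=1$, shows that $p_{a^*}\geq\eta$.

Each $D_a$ is $\alpha$-log-Lipschitz, because dividing by $p_a$ preserves ratios. Each $f_a$ is in $k$-$\DL$, and $f_{a^*}$ is constant. The induction hypothesis and the base case therefore give
\begin{equation}
\label{eq:ih}
\E_{D_a}[w_{f_a}]\leq\sqrt{\gamma_a\,\E_{D_a}[f_a]}\enspace,
\qquad\text{where $\gamma_{a^*}=1$ and $\gamma_a=2$ for $a\neq a^*$.}
\end{equation}
Note that $\sum_ap_a\gamma_a=2-p_{a^*}\leq2-\eta$ and $\sum_ap_a\E_{D_a}[f_a]=\E_D[f]$.

Hamming distance adds over the two blocks of variables, so $w_f(b,y)=\max_a t^{d_H(a,b)}w_{f_a}(y)$. Bounding this maximum by a sum, we get
\begin{align*}
\E_D[w_f]
&\leq\sum_{a,y}w_{f_a}(y)\sum_b t^{d_H(a,b)}D(b,y)\\
&\leq(1+\alpha t)^k\sum_a p_a\,\E_{D_a}[w_{f_a}]
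\tag{Lemma~\ref{lem:binomial} with $s=t$}\\
&\leq(1+\alpha t)^k\sum_a p_a\sqrt{\gamma_a\,\E_{D_a}[f_a]}
\tag{Equation~\ref{eq:ih}}\\
&\leq(1+\alpha t)^k\sqrt{(2-\eta)\,\E_D[f]}\enspace.
\tag{Cauchy--Schwarz}
\end{align*}
Finally, $(1+\alpha t)^{2k}\leq e^{2k\alpha t}=e^{\eta/2}$ and $2-\eta\leq2e^{-\eta/2}$, which yields \eqref{eq:claim}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cnf}]
A formula with clauses $\psi_1,\dots,\psi_r$ is computed by the $k$-decision list $(\neg\psi_1,0),\dots,(\neg\psi_r,0),(\mathtt{true},1)$. With the stated constants, the hypothesis reads $2D(\sat_0(\varphi))<\varepsilon^2n^{-2\log\Lambda_k}=\varepsilon^2\Lambda_k^{-2\log n}$. Now apply Theorem~\ref{thm:expansion} with $\rho=\log n$.
\end{proof}

\section{Robust Learning of Decision Lists}
\label{sec:learning}

In this section, we apply Theorem~\ref{thm:expansion} to the error region of a hypothesis, and then show that a logarithmic budget is the most that can be tolerated.

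\subsection{A Sample Complexity Upper Bound}

\begin{theorem}
\label{thm:learning}
Fix $k\geq1$, and let $N$ be the number of functions on $\cube$ in $k$-$\DL$. Then $\ln N=O(n^k\log n)$. Moreover, let $c\in k$-$\DL$, let $D$ be $\alpha$-log-Lipschitz, and let $\rho\geq0$ and $\varepsilon,\delta\in(0,1)$. With probability greater than $1-\delta$, every $h\in k$-$\DL$ that agrees with $c$ on a sample from $D$ of size
\[
m\geq\frac{2\Lambda_{2k}^{2\rho}}{\varepsilon^2}\left(\ln N+\ln\frac1\delta\right)
\]
satisfies $\risk_\rho(h,c)<\varepsilon$.
\end{theorem}

\begin{corollary}[Corollary~5.24 in \citealp{gourdeau2023}]
\label{cor:learning}
For fixed $k$ and $\alpha$ and any $\rho(n)=O(\log n)$, the class $k$-$\DL$ is efficiently $\rho(n)$-robustly learnable under $\alpha$-log-Lipschitz distributions. The learner is proper and runs in polynomial time.
\end{corollary}

Both statements come from the following relation between the two risks.

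\begin{lemma}
\label{lem:risks}
If $c,h\in k$-$\DL$ and $D$ is $\alpha$-log-Lipschitz, then $\risk_\rho(h,c)\leq\Lambda_{2k}^\rho\sqrt{2\,\err_D(h,c)}$.
\end{lemma}

\begin{proof}
Let $(K_i,v_i)_i$ and $(K'_j,v'_j)_j$ be lists for $c$ and $h$. List the pairs $(K_i\wedge K'_j,\,v_i\oplus v'_j)$ in lexicographic order of $(i,j)$. The first of these terms that an input $x$ satisfies is given by the least $i$ with $x\models K_i$ and the least $j$ with $x\models K'_j$. So the new list computes $h\oplus c$, and Theorem~\ref{thm:expansion} applies with $2k$ in place of $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learning}]
There are at most $T=(2n+1)^k$ terms, and no list needs to repeat one. Hence $N\leq(2T+1)^T$, which gives the first claim.

Let $\varepsilon_0=\varepsilon^2/(2\Lambda_{2k}^{2\rho})$. By Lemma~\ref{lem:risks}, any $h\in k$-$\DL$ with $\risk_\rho(h,c)\geq\varepsilon$ has $\err_D(h,c)\geq\varepsilon_0$. It therefore agrees with $c$ on the sample with probability at most $(1-\varepsilon_0)^m<e^{-\varepsilon_0m}\leq\delta/N$. A union bound over $h$, as in Occam's razor \citep{blumer1987}, finishes the proof.
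\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:learning}]
If $\rho\leq C\log n$, then $\Lambda_{2k}^{2\rho}\leq n^{2C\log\Lambda_{2k}}$, so the sample size in Theorem~\ref{thm:learning} is polynomial. Rivest's algorithm supplies a consistent $h\in k$-$\DL$.
\end{proof}

By Lemma~\ref{lem:risks}, any other proper PAC learner for $k$-$\DL$ can equally be used as a black box, with accuracy parameter $\varepsilon_0/2$.

\begin{remark}
The bound for decision trees in \citet[Section~5.3]{gourdeau2023} also follows. If $c$ and $h$ are trees with at most $\ell$ leaves each, then their error region is a disjoint union of at most $\ell^2$ subcubes, and each subcube is accepted by a $1$-decision list. Summing Theorem~\ref{thm:expansion} over the subcubes and applying Cauchy--Schwarz gives $\risk_\rho(h,c)\leq\ell\,\Lambda_1^\rho\sqrt{2\,\err_D(h,c)}$.
\end{remark}

\subsection{The Robustness Threshold}

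The exponential dependence on $\rho$ in Theorem~\ref{thm:learning} is known to be necessary. The proof below is a variant of the two-target argument of \citet[Section~4.3]{gourdeau2023}, with nested conjunctions in place of disjoint ones.

\begin{proposition}
\label{prop:lower}
Let $\rho\geq1$ be an integer with $2\rho+1\leq n$, and let $D$ be uniform. For every learner that uses at most $4^\rho$ examples, there is a monotone conjunction $c$ for which its output $h$ has $\risk_\rho(h,c)\geq1/4$ with probability at least $1/4$.
\end{proposition}

\begin{proof}
The conjunctions $c_1=x_1\wedge\dots\wedge x_{2\rho}$ and $c_2=c_1\wedge x_{2\rho+1}$ differ exactly on a subcube $Q$ with $2\rho+1$ fixed bits. The distance from a uniform point to $Q$ is binomial with parameters $2\rho+1$ and $1/2$, so it is at most $\rho$ with probability $1/2$. At each point of $Q$, any $h$ disagrees with $c_1$ or with $c_2$. Thus $\risk_\rho(h,c_1)+\risk_\rho(h,c_2)\geq1/2$.

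Run the learner on both targets, with the same sample points and the same internal randomness. With probability at least $1-4^\rho2^{-2\rho-1}=1/2$ the sample avoids $Q$. The two runs then return the same $h$, which has robust risk at least $1/4$ against one of the targets. So the two failure probabilities sum to at least $1/2$.
\end{proof}

\begin{corollary}
For fixed $k$ and $\alpha$, the robustness threshold of $k$-$\DL$ under $\alpha$-log-Lipschitz distributions is $\log n$.
\end{corollary}

\begin{proof}
Learnability is Corollary~\ref{cor:learning}. For the converse, note that monotone conjunctions belong to $k$-$\DL$ and that the robust risk is non-decreasing in the budget. If $\rho(n)=\omega(\log n)$, then Proposition~\ref{prop:lower} with budget $\lfloor\min\{\rho(n),(n-1)/2\}\rfloor$ shows that $n^{\omega(1)}$ examples are needed for $\varepsilon=\delta=1/4$.
\end{proof}

\section{Summary of Results and Open Problems}

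We obtained the expansion bound for $k$-CNF formulas and the robust learnability of $k$-decision lists from a single induction on the dimension. Table~\ref{tab:degrees} compares the resulting sample complexity with the earlier bounds. The difference arises because an induction on $k$ multiplies the exponents at each level, whereas inequality~\eqref{eq:claim} passes through the inductive step unchanged.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|c}
\textbf{Concept Class} & \textbf{Degree in $1/\varepsilon$} & \textbf{Degree in $n$}\\ \hline
Monotone $k$-$\DL$, earlier bound & $O(k^2(1+\alpha)^2)$ & $O(k^3(1+\alpha)^2)$\\
General $k$-$\DL$, earlier bound & $O(8^k(1+\alpha)^{2k^2})$ & $O(k\,8^k(1+\alpha)^{2k^2})$\\
General $k$-$\DL$, Theorem~\ref{thm:learning} & $2$ & $O(k\log(1+\alpha))$
\end{tabular}
\caption{Degree of the sample complexity of $\log(n)$-robust learning. The first two rows are as reported in \citet[Section~5.2.3]{gourdeau2023}.}
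\label{tab:degrees}
\end{table}

We have not tried to optimise $\Lambda_k$, and it would be interesting to determine the best constant in Theorem~\ref{thm:expansion}. \citet{gourdeau2023} also asks for the robustness threshold of linear classifiers. Our argument does not answer this question: it relies on being able to make the function constant by fixing at most $k$ variables, which already fails for majority.

\begin{thebibliography}{99}

\bibitem[Blumer et~al.(1987)]{blumer1987}
Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M.~K. (1987).
Occam's razor.
\emph{Information Processing Letters}, 24(6):377--380.

\bibitem[Diochnos et~al.(2018)]{diochnos2018}
Diochnos, D., Mahloujifar, S., and Mahmoody, M. (2018).
Adversarial risk and robustness: General definitions and implications for the uniform distribution.
In \emph{Advances in Neural Information Processing Systems}.

\bibitem[Gourdeau(2023)]{gourdeau2023}
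Gourdeau, P. (2023).
\emph{Sample Complexity of Robust Learning against Evasion Attacks}.
DPhil thesis, University of Oxford. arXiv:2308.12054.

\bibitem[Gourdeau et~al.(2021)]{gourdeau2021}
Gourdeau, P., Kanade, V., Kwiatkowska, M., and Worrell, J. (2021).
On the hardness of robust classification.
\emph{Journal of Machine Learning Research}, 22.

\bibitem[Gourdeau et~al.(2022)]{gourdeau2022}
Gourdeau, P., Kanade, V., Kwiatkowska, M., and Worrell, J. (2022).
Sample complexity bounds for robustly learning decision lists against evasion attacks.
In \emph{International Joint Conference on Artificial Intelligence}, pages 3022--3028. arXiv:2205.06127.

\bibitem[H{\aa}stad(1986)]{hastad1986}
H{\aa}stad, J. (1986).
Almost optimal lower bounds for small depth circuits.
In \emph{ACM Symposium on Theory of Computing}, pages 6--20.

\bibitem[Rivest(1987)]{rivest1987}
Rivest, R.~L. (1987).
Learning decision lists.
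\emph{Machine Learning}, 2(3):229--246.

\bibitem[Scheder and Tan(2013)]{scheder2013}
Scheder, D. and Tan, L.-Y. (2013).
On the average sensitivity and density of $k$-CNF formulas.
In \emph{APPROX/RANDOM}.

\bibitem[Talagrand(1995)]{talagrand1995}
Talagrand, M. (1995).
Concentration of measure and isoperimetric inequalities in product spaces.
\emph{Publications Math\'ematiques de l'IH\'ES}, 81:73--205.

\end{thebibliography}

\end{document}
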